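# A Necessary and Sufficient Graphical Test for Identifying Causal Effects under Any Number of Unknown Finite-State Confounders, with Generic Continuous Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven negative control methods assume a good deal about the unmeasured confounders, typically their number and the variables they affect. In this paper, we determine which causal effects can be identified without that knowledge. We allow any finite number of finite-state confounders that are not caused by measured variables. Their numbers of states, their joint distribution and their measured children are all unknown. The measured variables are continuous, follow an arbitrary directed acyclic graph, and have positive nonparametric conditional densities. Under a completeness assumption and a faithfulness assumption, we (1) prove that a polynomial-time graphical test, the ladder test, is necessary and sufficient for the effect of any set of treatments on any set of outcomes to be identified across this whole class of models; (2) prove that the observed density determines the graph among the measured variables, given their causal order; and (3) prove that both assumptions are topologically generic at every finite order of smoothness. An effect can pass the test even when every measured variable is confounded and there is no negative control outcome. All results concern identification from the population distribution.

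## 1 Introduction

Conclusions about cause and effect drawn from observational data depend on what is assumed about the variables that were not measured. If unmeasured confounders are unrestricted and may act anywhere, the effect of a treatment on its descendants is not identified (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Every remedy therefore restricts either where the confounders act or how complex they are.

Negative control (NC) methods restrict both. They use measured variables that share the confounders of treatment and outcome, obey certain exclusion restrictions, and are rich enough to resolve those confounders (Lipsitch et al., 2010; Kuroki and Pearl, 2014; Miao et al., 2018). Kummerfeld, Lim and Shi (2022) showed that NCs can be found from data. Their DANCE algorithm validates triplets of candidates by tetrad constraints, in a linear model where one confounder causes every measured variable. They list multiple confounders and more general structures as future work.

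The main obstacle is that an analyst rarely knows the confounding structure. One confounder may affect everything, a second only the treatment and outcome, and a third a few of the candidate NCs. They may also depend on one another. Such a structure cannot in general be recovered from data, so it cannot be learned first and adjusted for afterwards.

In this paper, we assume that the confounders have finitely many states and are not caused by measured variables, and we leave the rest of their structure open. We work with continuous measured variables and two generic assumptions on their mechanisms. First, we give a graphical test that is necessary and sufficient for an effect to be identified whatever the confounding structure. Second, we show that the graph needed by the test can be read from rank constraints on the observed density, given the causal order. Third, we combine these into a procedure that either identifies the effect or reports that the graph does not guarantee identification. The proof does not recover the confounders. It uses the fact that finite-state confounding creates only finite-rank dependence, whereas a generic causal mechanism creates dependence of infinite rank.

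Section 2 reviews earlier work and sets up the model. Section 3 presents the test and the main theorem. Section 4 recovers the graph, and Section 5 assembles the procedure. Section 6 gives examples, and Section 7 discusses limitations. The longer proofs are in the appendices.

## 2 Background

### 2.1 Unmeasured Confounding and Negative Control Methods

Three lines of work are closest to ours.

The first uses proxies. The proximal ID algorithm of Shpitser et al. (2023) gives sufficient conditions for identification, given a graph that includes the hidden variables. Xie et al. (2024) extend data-driven proxy selection to several confounders. Their model is linear, and in their main setting the confounders are known in number and affect all measured variables.

The second recovers a finite-state confounder by decomposing a mixture, usually from three conditionally independent views (Kruskal, 1977; Allman et al., 2009; Saha et al., 2026). Allman et al. (2015) classify small networks with one hidden variable. Gordon et al. (2023) treat large sparse networks in which one hidden variable causes all the others. Kivva et al. (2021) allow several dependent hidden variables, but no edges among the measured ones. Gordon et al. raise the problem of allowing structure in both parts of the graph. Our model does so, with causal effects as the target.

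The third uses a collider at the treatment to certify that no confounding remains after adjustment (Mani et al., 2006; Entner et al., 2013). Our test also requires a collider, but it applies when confounding is present. The use of an interaction in the treatment mechanism as an instrument has precedents in models with additive structure (Spiller et al., 2019; Tchetgen Tchetgen et al., 2021).

We know of no earlier necessary and sufficient criterion for nonparametric causal effects under several finite-state confounders of unknown structure.

### 2.2 Structural Models

Let $\mathcal G$ be a directed acyclic graph (DAG) on the measured variables $V=\{1,\dots,n\}$, numbered so that edges point from smaller to larger indices. Each variable takes values in $[0,1]$. We write $\mathrm{pa}(v)$ for the measured parents of $v$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its family.

Fix an integer $r\ge0$. A *kernel* for $v$ is a strictly positive $C^r$ function of $x_{\mathrm{fa}(v)}$ whose integral over $x_v$ is one.

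**Definition 1.** A *finite confounding model* $\theta$ on $\mathcal G$ consists of:

1. for each $v$, an integer $k_v\ge1$ and kernels $K_{v,1},\dots,K_{v,k_v}$;
2. an arbitrary probability distribution $\pi$ for a hidden vector $U=(U_v)_{v\in V}$, where $U_v\in\{1,\dots,k_v\}$.

Variable $v$ is generated by the kernel $K_{v,U_v}$.

To represent a collection of finite-state confounders, let $U_v$ be the joint state of those that cause $v$. The distribution $\pi$ may have zeros. The definition therefore covers no confounding, one common confounder, overlapping confounders, and confounders that cause one another.

For $J\subseteq V$, put
$$
K_J(u)=\prod_{v\in J}K_{v,u_v},\qquad Q[J]=\sum_u\pi(u)K_J(u).
$$
The notation $Q[J]$ follows Tian and Pearl (2002). The observed density is $Q[V]$.

Let $T$ and $O$ be disjoint sets of treatments and outcomes. Let $R$ consist of $O$ and all variables having a directed path to $O$ that contains no member of $T$. Every parent of a member of $R$ lies in $R\cup T$, so the truncated factorization gives
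$$
p(x_O\mid \mathrm{do}(x_T))=\int Q[R]\,dx_{R\setminus O}. \tag{1}
$$
We call (1) the *effect*.

### 2.3 Rank Constraints and Separable Functions

A vanishing tetrad says that a matrix has rank at most one. The nonparametric counterpart of low rank is a finite sum $\sum_i f_i(x_1)g_i(x_2)$. We need a version for several variables.

**Definition 2.** Let $S\subseteq V$ be nonempty. A function on $[0,1]^V$ is *$S$-separable* if it equals $p/q$, where $q$ vanishes nowhere and $p,q$ are polynomials in finitely many $C^r$ functions, each of which omits at least one variable of $S$.

Sums and products of $S$-separable functions are $S$-separable. So are their quotients, when the denominator vanishes nowhere. Any kernel for $y$ is $S$-separable if $S\not\subseteq\mathrm{fa}(y)$.

## 3 The Validation of Causal Effects

### 3.1 Definitions and Assumptions

Our first assumption is a linear independence condition of the kind used for proxies of a finite-state confounder.

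**Assumption 1 (Completeness).** Let $M,E\subseteq V$ satisfy $\mathrm{fa}(v)\not\subseteq M$ for all $v\in E$. For every fixed $x_M$, the functions $K_E(u)$, indexed by all configurations $u=(u_v)_{v\in E}$, are linearly independent as functions of the remaining variables.

Our second assumption plays the role that tetrad faithfulness plays in DANCE. It rules out separability that arises by cancellation.

**Assumption 2 (Interaction Faithfulness).** Let $v\in I\subseteq J\subseteq V$, and suppose $S=\mathrm{pa}(v)$ is nonempty and disjoint from $I$. Given $S$-separable functions $G_u$, indexed by $u=(u_w)_{w\in J}$, put
$$
H_b=\int\sum_{u:\,u_v=b}G_u\,K_{J\setminus\{v\}}(u)\,dx_{I\setminus\{v\}},\qquad
\Phi=\sum_{b=1}^{k_v}\int H_b\,K_{v,b}\,dx_v .
$$
If $\Phi$ is $S$-separable, then no $H_b$ depends on $x_v$.

When no $H_b$ depends on $x_v$, the kernels of $v$ integrate to one and disappear from $\Phi$. Assumption 2 says that they must disappear in this way for $\Phi$ to be separable. Neither assumption involves $\pi$.

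**Proposition 1.** *Fix $\mathcal G$, $r$ and the $k_v$, and give the space of kernels the $C^r$ topology. Assumption 1 holds on an open dense set. Assumption 2 holds on a residual set, that is, a set containing a countable intersection of open dense sets.*

The proof is in Appendix C. The test uses the following graphical notion.

**Definition 3.** A parent $w$ of $v$ is the *pivot* of $v$ if $\mathrm{pa}(v)\subseteq\mathrm{fa}(w)$. The *ladder* of $v$ is the sequence consisting of $v$, its pivot, the pivot of its pivot, and so on, ending at a variable with no pivot.

A pivot is a child of all the other parents of $v$. It must therefore be the largest parent, and so it is unique.

### 3.2 The Ladder Test

The test takes $\mathcal G$, $T$ and $O$ as input. It returns FALSE if there exist

1. a treatment $t\in T$ with a child in $R$,
2. a variable $w$ on the ladder of $t$, and
3. a variable $y\in R$ that is not on the ladder of $t$,

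such that $\mathrm{pa}(w)\subseteq\mathrm{pa}(y)$. Otherwise it returns TRUE. It runs in time $O(n^3)$.

Suppose $t$ has no pivot. The test then requires each $y\in R$ to omit at least one parent of $t$. The omitted parent acts as a negative control exposure for $y$: it may be confounded with $y$, but it does not cause $y$ directly. Different members of $R$ may use different negative controls.

### 3.3 Correctness of the Ladder Test

**Theorem 1.** *Let $\mathcal G$ be any DAG, and let $T$ and $O$ be disjoint sets of its variables.*

*(a) Suppose the ladder test returns TRUE. Let $\theta$ be a finite confounding model on $\mathcal G$ that satisfies Assumption 2. Every finite confounding model $\theta'$ on $\mathcal G$ that satisfies Assumption 1 and has the same observed density as $\theta$ also has the same effect. The two models may differ in their numbers of states and in their confounder distributions.*

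*(b) Suppose the ladder test returns FALSE. There are two finite confounding models on $\mathcal G$, both satisfying Assumptions 1 and 2, with the same observed density and different effects. They can be chosen with all $k_v\le2$ and with the same strictly positive $\pi$.*

Among models satisfying both assumptions, the effect is thus a function of the observed density if and only if the test returns TRUE. We explain the idea here and give the proofs in Appendices A and B.

Consider the graph $Z_1\to T\leftarrow Z_2$, $T\to O$. By completeness of $\theta'$, we can solve linearly for its joint density of $(Z_1,Z_2,T,U'_O)$. The solution has the form
$$
p'(z_1,z_2,t,U'_O=e)=\sum_bG_{e,b}(z_1,z_2,t)\,K_{T,b}(t\mid z_1,z_2).
$$
The coefficients $G_{e,b}$ are built from kernels that never involve both $z_1$ and $z_2$, so they are separable. After integration over $t$, the left side is separable too, because only finite-state confounders connect $Z_1$ with $Z_2$. Faithfulness then forces the coefficients to be free of $t$. This lets us delete the treatment mechanism from both models at once.

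For the converse, suppose the observed density has a summand in which the treatment kernel and an outcome factor appear as a product. Multiply the former by a function $g(t)$ and divide the latter by $g(t)$. The treatment kernel must then be renormalized by a function of its parents. That normalizer can be passed up the ladder. If it reaches a set of parents contained in $\mathrm{pa}(y)$, then $y$ can absorb it. The observed density is unchanged, but the effect changes.

## 4 The Search for the Measured Graph

Rank tests have been used to learn graphs under one common finite-state confounder (Anandkumar et al., 2012; Mazaheri et al., 2023). The same idea applies to our model.

Let $p_v=Q[\{1,\dots,v\}]$ be the density of the first $v$ variables. For $s<v$, fix all coordinates except $x_s$ and $x_v$, and consider the span of the functions $x_v\mapsto p_v(x)$ as $x_s$ varies. Let $\rho(s,v)$ be the supremum of its dimension over the fixed coordinates.

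**Theorem 2.** *In a finite confounding model satisfying Assumption 2, $s\to v$ is an edge of $\mathcal G$ if and only if $\rho(s,v)=\infty$.*

*Proof.* If $s\notin\mathrm{pa}(v)$, the span is contained in that of the $k_v$ kernels of $v$, so $\rho(s,v)\le k_v$.

Now suppose $s\in\mathrm{pa}(v)$ and $\rho(s,v)=m<\infty$. Choose $\xi_1,\dots,\xi_m$ so that the functions $h_i=p_v|_{x_s=\xi_i}$ are linearly independent in $x_v$ at some value of the fixed coordinates. Choose a polynomial $h_0(x_v)$ outside their span at that value. With inner products taken in $L^2(dx_v)$, define
$$
f=\det\begin{pmatrix}(\langle h_i,h_j\rangle)_{i,j=1}^m&(h_i)_{i=1}^m\\ (\langle h_0,h_j\rangle)_{j=1}^m&h_0\end{pmatrix}.
$$
Where $h_1,\dots,h_m$ are dependent, $f=0$. Elsewhere they span the whole space under consideration, and $f$ is their Gram determinant times the component of $h_0$ orthogonal to them. Hence $f\not\equiv0$ and $\int fp_v\,dx_v\equiv0$.

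The function $f$ omits $x_s$, so it is $\mathrm{pa}(v)$-separable. Apply Assumption 2 with $I=\{v\}$, $J=\{1,\dots,v\}$ and $G_u=f\Pr(U_J=u)$. It shows that $\sum_bH_b=fp_{v-1}$ is free of $x_v$. Since $p_{v-1}>0$, so is $f$. Then $0=\int fp_v\,dx_v=fp_{v-1}$, a contradiction. ∎

## 5 Data-driven Identification

The two theorems combine into a procedure that operates on the population density.

**Algorithm 1.** *Input:* the observed density, the causal order, $T$ and $O$.

1. Construct $\mathcal G$ by including $s\to v$ exactly when $\rho(s,v)=\infty$.
2. Run the ladder test. If it returns FALSE, report that the effect is not validated.
3. Otherwise, take any finite confounding model on $\mathcal G$ that satisfies Assumption 1 and reproduces the observed density. Return its effect (1).

**Corollary 1.** *Suppose the data come from a finite confounding model that satisfies Assumptions 1 and 2. Then Algorithm 1 recovers $\mathcal G$, and any effect it returns is correct. It declines exactly on those graphs for which two such models can agree on the observed density and disagree on the effect.*

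*Proof.* Combine Theorems 1 and 2. A model as in step 3 exists, since the true model is one. ∎

Assumption 1 cannot be dropped from step 3. To see this, suppose $t\to o$, $T=\{t\}$ and $O=\{o\}$, and put $\phi(x)=\cos2\pi x$. Because the kernels of $t$ are positive, we can split off a small hidden class in which $t$ is uniform. Divide this class into two equal halves. Give them the treatment kernels $1\pm\phi(x_t)/2$, and add $\pm\delta\phi(x_o)/\{1\pm\phi(x_t)/2\}$ to their outcome kernels, for small $\delta>0$. The observed density is unchanged and the effect is not.

When the graph is known, a single treatment may also be categorical.

**Corollary 2.** *Let $T=\{t\}$, where $t$ takes finitely many values, at least two, and all other variables are continuous. Impose Assumption 1 only for $M\supseteq\mathrm{fa}(t)$, and Assumption 2 only for $v$ on the ladder of $t$. Then Theorem 1 and Proposition 1 remain true.*

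*Proof.* Code the values of $t$ as distinct numbers and integrate over them with the uniform distribution. With one treatment, Appendix A uses only the stated instances of the assumptions. In these instances $t\notin E$ and $t\notin\mathrm{pa}(v)$, so the constructions of Appendix C apply. In Appendix B, replace $\phi(x_t)$ by any nonzero function of $x_t$ with mean zero and absolute value at most one. ∎

## 6 Demonstration on Examples

In each graph below, finite-state confounders may act on any subsets of the variables.

| | Edges among the measured variables | Test |
|---|---|---|
| 1 | $Z_1\to T\leftarrow Z_2$, $T\to O$, $Z_1\to O$ | TRUE |
| 2 | $Z_1\to T\leftarrow Z_2$, $T\to L\to O$, $Z_1\to L$, $Z_2\to O$ | TRUE |
| 3 | $Z_1\to L\leftarrow Z_2$, $L\to T\to O$ | TRUE |
| 4 | $Z_1\to T_1\leftarrow Z_2$, $Z_3\to T_2$, and all forward edges among $T_1,L,T_2,O$ | TRUE |
| 5 | $Z\to T\to O$ | FALSE |
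| 6 | $Z_1\to T\leftarrow Z_2$, $Z_1\to L\leftarrow Z_2$, $T\to O\leftarrow L$ | FALSE |
| 7 | $T\to O$, where $T$ has no measured parent | FALSE |

Example 1 needs no unconfounded instrument and no negative control outcome. In Example 2, both causes of the treatment also reach the outcome by paths that avoid it. Example 3 has a ladder of length two. Example 4 identifies the joint effect of a time-varying treatment.

In Example 5, the ladder ends at $Z$, whose empty parent set is contained in $\mathrm{pa}(O)$. In Example 6, the covariate $L$ has all the parents of the treatment. Example 7 includes the measured graphs of DANCE. Identification there depends on the additional knowledge that the negative controls share the confounding of treatment and outcome.

## 7 Discussion

We have characterized the causal effects that are identified under every finite-state confounding structure, for continuous measured variables with complete and faithful mechanisms. The criterion depends only on the graph among the measured variables. That graph is itself identified once the causal order is known.

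The results have several limitations. We give no estimator, convergence rate or finite-sample test. Telling a large finite rank from an infinite one will require quantitative restrictions. Genericity is proved in the topological sense and at finite smoothness, so it says nothing about a particular parametric family. Outcomes must be continuous, and confounders affected by measured variables are excluded.

Necessity in Theorem 1 refers to the whole model class, and the counterexamples use a particular confounder distribution. A failed test therefore does not imply that the effect is ambiguous at every observed density. Knowledge of the confounders, or a faithfulness assumption on $\pi$, may identify further effects. Characterizing those effects for several overlapping confounders remains open.

---

# Supplementary Material

## A Technical Lemmas and Proof of Theorem 1(a)

Primes denote quantities belonging to $\theta'$. We start from $Q[V]=Q'[V]$ and remove kernels from both sides until only those of $R$ remain.

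**Lemma 1.** *Let $\theta$ satisfy Assumption 2, and let every member of $J$ have a parent. Suppose each $G_u$ is $\mathrm{pa}(v)$-separable for every $v\in J$. If $\sum_uG_uK_J(u)=0$, then every $G_u$ is zero.*

*Proof.* Take $v\in J$ and put $H_b=\sum_{u:u_v=b}G_uK_{J\setminus\{v\}}(u)$. Apply Assumption 2 with $I=\{v\}$, first to the coefficients $G_u$ and then to $x_vG_u$. In both cases $\Phi=0$. Thus $H_b$ and $x_vH_b$ are both free of $x_v$, which forces $H_b=0$. Now use induction on $|J|$. ∎

The next lemma finds a set $A$ of kernels that can be removed together.

**Lemma 2.** *Suppose the ladder test returns TRUE. Let $R\subsetneq W\subseteq V$, and suppose every member of $W\setminus R$ has a child in $W$. Then there are a nonempty set $A\subseteq W\setminus R$, a possibly empty set $B=\{b_1<\dots<b_l\}\subseteq R$, and a nonempty set $S$, such that the following hold with $C=A\cup B$.*

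1. *Every member of $S$ precedes every member of $C$. Parents of members of $C$ lie in $C\cup S$, and parents of members of $B$ lie in $B\cup S$.*
2. *If $l>0$, then $\mathrm{pa}(b_1)=S$, $b_j\in\mathrm{pa}(b_{j+1})$ for $j<l$, and every $a\in A$ has a parent in $A\cup\{b_l\}$. If $l=0$, then every $a\in A$ either has a parent in $A$ or has $\mathrm{pa}(a)=S$.*
3. *For all $w\in C$ and $y\in W\setminus C$, we have $\mathrm{pa}(w)\not\subseteq\mathrm{fa}(y)$.*

*Proof.* Let $T_W$ be the set of members of $W\setminus R$ with a child in $R$. These are treatments. By following children within $W$, we see that every member of $W\setminus R$ belongs to $T_W$ or is an ancestor of a member of $T_W$.

For $t\in T_W$, let $\Lambda(t)$ be the longest initial part of its ladder that lies in $W$. We picture $t$ at the bottom, so that moving up decreases the index. Let $S(t)$ be the parent set of the top of $\Lambda(t)$. It is nonempty, since otherwise a child of $t$ in $R$ would make the test fail.

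Repeated use of Definition 3 shows that, if $m$ is above $y$ on a ladder, then
$$
\mathrm{pa}(y)\subseteq\{\text{ladder members above }y\text{, up to and including }m\}\cup\mathrm{pa}(m). \tag{2}
$$
In particular, parents of members of $\Lambda(t)$ lie in $\Lambda(t)\cup S(t)$. Every ancestor of $t$ outside $\Lambda(t)$ therefore has index at most $\max S(t)$.

*Construction.* Among the sets $S(t)$, let $S$ maximize $\sum_{i\in S}2^i$. Among the $t$ with $S(t)=S$, choose one minimizing $|\Lambda(t)\cap R|$, and put $B=\Lambda(t)\cap R$. Let $C$ be the union of all $\Lambda(t)$ with $S(t)=S$ and $\Lambda(t)\cap R=B$. Put $A=C\setminus B$.

On each of these ladders, $B$ is a top segment. Otherwise some member of $B$ would have its pivot in $\Lambda(t)\setminus R$. That pivot would belong to $T_W$, have the same set $S$, and have fewer members of $R$ on its ladder. Properties 1 and 2 now follow. Note also that $C$ contains any pivot of one of its members that lies in $W$.

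*Property 3.* Suppose $\mathrm{pa}(w)\subseteq\mathrm{fa}(y)$, where $y\in W\setminus C$ and $w$ lies on one of the ladders $\Lambda(t)$ forming $C$. If $y\in\mathrm{pa}(w)$, then $y$ is the pivot of $w$ and belongs to $C$. Hence $\mathrm{pa}(w)\subseteq\mathrm{pa}(y)$, and
$$
y>\max\mathrm{pa}(w)\ge\max S. \tag{3}
$$

First suppose $y\in R$. The test implies that $y$ is on the full ladder of $t$. It is not in $\Lambda(t)$, so $y\le\max S$. This contradicts (3).

Now suppose $y\notin R$. Then $y$ equals, or is an ancestor of, some $t'\in T_W$. Since $\max S(t')\le\max S$, (3) implies $y\in\Lambda(t')$. We may assume that no member of $R$ lies below $y$ on $\Lambda(t')$. If one does, replace $t'$ by the pivot of the highest such member.

We claim that $S(t')=S$. Let $j=\max\mathrm{pa}(w)$. As a parent of $y$, it lies in $\Lambda(t')\cup S(t')$.

- If $j\in\Lambda(t')$, then (2) gives $\mathrm{pa}(w)\subseteq\mathrm{fa}(j)$. So $j$ is the pivot of $w$ and lies on both $\Lambda(t)$ and $\Lambda(t')$. These ladders then have the same top.
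- If $j\in S(t')$, then $j\le\max S$, so $w$ is the top of $\Lambda(t)$ and $\mathrm{pa}(w)=S$. The members of $S$ are parents of $y$ that precede $\Lambda(t')$. Hence $S\subseteq S(t')$, and maximality gives equality.

Since $y\notin C$, we have $\Lambda(t')\cap R\ne B$. By minimality of $|B|$, there is $m\in(\Lambda(t')\cap R)\setminus B$, and it lies above $y$. This $m$ is not in $C$. Neither is any ladder member between $y$ and $m$, by closure of $C$ under pivots in $W$. None of these variables is in $S$ either. Since $\mathrm{pa}(w)\subseteq C\cup S$, (2) gives $\mathrm{pa}(w)\subseteq\mathrm{pa}(m)$. This contradicts the case already settled for members of $R$. ∎

**Lemma 3.** *Let $W$, $A$, $B$ and $S$ be as in Lemma 2. Let $\theta$ satisfy Assumption 2 and let $\theta'$ satisfy Assumption 1. If $Q[W]=Q'[W]$, then $Q[W\setminus A]=Q'[W\setminus A]$.*

*Proof.* Call a function *admissible* if it is $\mathrm{pa}(w)$-separable for every $w\in C$. By property 3, the kernels of members of $W\setminus C$ are admissible in both models. They remain so when some coordinates are fixed. With $u$ ranging over configurations of $U_C$, we can write
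$$
Q[W]=\sum_uN_u\,K_C(u),\qquad Q[W\setminus A]=\sum_uN_u\,K_B(u), \tag{4}
$$
where $N_u=\sum_{\tilde u:\tilde u_C=u}\pi(\tilde u)K_{W\setminus C}(\tilde u)$ is admissible.

*Step 1: use completeness of $\theta'$.* Put $M=C\cup S$, and divide $W\setminus C$ into
$$
E=\{v\in W\setminus C:\mathrm{fa}(v)\not\subseteq M\},\qquad L=W\setminus(C\cup E).
$$
By property 1, members of $L$ have their families inside $S$. With $e$ ranging over configurations of $U'_E$,
$$
Q'[W]=\sum_eK'_E(e)F_e,\qquad F_e=\sum_{u':\,u'_E=e}\pi'(u')K'_{C\cup L}(u'), \tag{5}
$$
and each $F_e$ depends only on $x_M$.

By Assumption 1 and compactness of $[0,1]^M$, there are finitely many values $\xi_i$ of $x_{V\setminus M}$ such that the matrix
$$
D(x_M)=\big(K'_E(e)(x_M,\xi_i)\big)_{i,e}
$$
has full column rank for every $x_M$. Evaluate $Q'[W]=Q[W]$ at these points and multiply by $(D^\top D)^{-1}D^\top$. This gives
$$
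F_e=\sum_uG_{e,u}\,K_C(u) \tag{6}
$$
with admissible $G_{e,u}$. Substitute (6) into (5), compare with (4), and apply Lemma 1. The result is
$$
N_u=\sum_eK'_E(e)\,G_{e,u}. \tag{7}
$$

*Step 2: descend through $B$.* Fix $e$. For $0\le j\le l$, put $C_j=C\setminus\{b_1,\dots,b_j\}$. For each configuration $c$ of $(U_{b_1},\dots,U_{b_j})$, define
$$
H^j_c=\int\sum_{u\text{ extending }c}G_{e,u}\,K_{C_j}(u)\,dx_{C_j}.
$$
By (5) and (6),
$$
H^0=\int F_e\,dx_C=\sum_{u':\,u'_E=e}\pi'(u')K'_L(u').
$$
This function is admissible. It is therefore $S$-separable, since $S$ is the parent set of a member of $C$.

Suppose every $H^{j-1}_c$ is $\mathrm{pa}(b_j)$-separable. Apply Assumption 2 with $v=b_j$ and $I=J=C_{j-1}$. It shows that every $H^j_c$ is free of $x_{b_j}$. For $j<l$, this makes $H^j_c$ a $\mathrm{pa}(b_{j+1})$-separable function, by property 2.

By induction, $H^l_c$ is free of $x_{b_l}$ when $l>0$, and it is $S$-separable when $l=0$. It is also free of $x_A$. Property 2 now shows that $H^l_c$ is $\mathrm{pa}(a)$-separable for every $a\in A$.

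*Step 3: remove the kernels of $A$.* List $A$ as $a_1<\dots<a_q$, and put $A_j=\{a_{j+1},\dots,a_q\}$. We claim that, for $0\le j\le q$,
$$
H^l_c=\int\sum_{u:\,u_B=c}G_{e,u}\,K_{A_j}(u)\,dx_{A_j}. \tag{8}
$$
For $j=0$ this is the definition. Given (8) for $j$, apply Assumption 2 with $v=a_{j+1}$ and $I=J=A_j$. Its hypothesis holds by Step 2. The resulting functions $H_b$ are free of $x_v$, so
$$
H^l_c=\sum_b\int H_bK_{v,b}\,dx_v=\sum_bH_b.
$$
This is (8) for $j+1$.

Take $j=q$ in (8), multiply by $K_B(c)$ and sum over $c$. Since $K_B$ is free of $x_A$, we obtain
$$
\int F_e\,dx_A=\sum_uG_{e,u}K_B(u). \tag{9}
$$

Finally, (4), (7) and (9) give
$$
Q[W\setminus A]=\sum_eK'_E(e)\int F_e\,dx_A=\sum_eK'_E(e)\sum_{u':\,u'_E=e}\pi'(u')K'_{B\cup L}(u')=Q'[W\setminus A].
$$
The middle equality holds because no member of $B\cup L$ has a parent in $A$. ∎

**Proof of Theorem 1(a).** Begin with $W=V$, so that $Q[W]=Q'[W]$. Suppose $W\ne R$. If some $v\in W\setminus R$ has no child in $W$, integrate both sides over $x_v$ and remove $v$ from $W$. Otherwise, Lemmas 2 and 3 remove a nonempty subset of $W\setminus R$. After finitely many steps we reach $Q[R]=Q'[R]$, and (1) completes the proof. ∎

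## B Proof of Theorem 1(b)

Since the test fails, there is a treatment $t$ with a child $o\in R$, an initial part $t=w_0,\dots,w_j$ of its ladder, and a variable $y\in R$ off the ladder with $\mathrm{pa}(w_j)\subseteq\mathrm{pa}(y)$. Put $\Lambda=\{w_0,\dots,w_j\}$ and $Z=\{o,y\}$. These sets are disjoint, although $o$ may equal $y$.

**The confounder distribution.** Give each $v\in\Lambda\cup Z$ two states $u_v=\pm1$, with kernels $a_v+u_vd_v$. Here $\int a_v\,dx_v=1$ and $\int d_v\,dx_v=0$. Give every other variable a single kernel $a_v$. With $\varepsilon=2^{-|\Lambda|-1}$, set
$$
\pi(u)=2^{-|\Lambda\cup Z|}\Big\{1+\varepsilon\prod_{v\in Z}u_v\prod_{v\in\Lambda}(1+u_v)\Big\}.
$$
This is a strictly positive probability distribution. Write $b_v=a_v+d_v$ for $v\in\Lambda$. For every $J\supseteq Z$, averaging over $u$ gives
$$
Q[J]=\prod_{v\in J}a_v+\varepsilon\prod_{v\in Z}d_v\prod_{v\in J\cap\Lambda}b_v\prod_{v\in J\setminus(\Lambda\cup Z)}a_v. \tag{10}
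$$

**A transformation preserving the observed density.** Let $\phi(x)=\cos2\pi x$, and define
$$
g_0=1+\phi(x_t)/4,\qquad g_{i+1}=\int g_i\,b_{w_i}\,dx_{w_i}\quad(0\le i\le j).
$$
By the definition of a pivot, $g_i$ depends only on $x_{\mathrm{fa}(w_i)}$ and $g_{i+1}$ only on $x_{\mathrm{pa}(w_i)}$. Define a map $\Psi$ on kernels that keeps every $a_v$ and makes three changes:

- replace $b_{w_i}$ by $b_{w_i}g_i/g_{i+1}$, for $0\le i\le j$;
- divide $d_o$ by $g_0$;
- multiply $d_y$ by $g_{j+1}$.

Each new function depends only on its family and has the required integral. The multipliers telescope in (10) with $J=V$, so $\Psi$ preserves the observed density. Wherever the old and new kernels are positive, $\Psi$ is a local homeomorphism. Its inverse is the same construction started from $1/g_0$.

**A point at which the effect changes.** For each member of $R\setminus O$, choose one child in $R$. Follow these choices from $o$ and from $y$ until $O$ is reached, and let $F$ be the set of variables visited. For $v\in F$, put
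$$
c_v=\tfrac14\,\phi(x_v)\prod_{\substack{w\in F\setminus O\\ v\text{ is the chosen child of }w}}\phi(x_w).
$$
Set $d_v=c_v$ for $v\in Z$ and $a_v=1+c_v$ for $v\in F\setminus Z$. Set all other $a_v$ to one and all other $d_v$ to zero. These kernels are positive.

Since $t\notin R$, we have $b_t=1$, and hence $g_i=1$ for $i\ge1$. The transformed kernels are also positive. The second term of (10) contributes
$$
\varepsilon\int\prod_{v\in Z}c_v\prod_{v\in F\setminus Z}(1+c_v)\,dx_{R\setminus O} \tag{11}
$$
to the effect, and $\Psi$ divides this contribution by $g_0(x_t)$.

Expand the product in (11). If a term contains $c_w$ for some $w\notin O$ but omits the factor of its chosen child, then $\phi(x_w)$ occurs exactly once and the term integrates to zero. Only the term containing every $c_v$, $v\in F$, survives. Thus (11) is a positive multiple of $\prod_{v\in F\cap O}\phi(x_v)$, and $\Psi$ changes the effect.

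**Meeting the assumptions.** By continuity, $\Psi$ changes the effect throughout a neighborhood of this point. By Proposition 1, the kernels satisfying both assumptions form a residual set. Its preimage under $\Psi$ is also residual in the neighborhood. Baire's theorem gives a point in both sets. That point and its image are the required models. ∎

## C Proof of Proposition 1

The kernels form an open subset of a closed affine subspace of a Banach space, so Baire's theorem applies. Polynomial kernels are dense: approximate a kernel in $C^r$ by a polynomial $p$, and replace $p$ by $p+1-\int p\,dx_v$. Each assumption involves finitely many choices of index sets, so we may treat one choice at a time.

### C.1 Completeness

Fix $M$ and $E$. The condition says that a Gram determinant is positive for all $x_M$ in a compact set. It is therefore open.

For density, start from polynomial kernels. Assign distinct powers of three $N_{v,b}$ to the pairs $(v,b)$ with $v\in E$. If $v\notin M$, add $\delta\cos(2\pi N_{v,b}x_v)$ to $K_{v,b}$. If $v\in M$, choose a parent $z\notin M$ and add $\delta\cos\{2\pi(x_v+N_{v,b}x_z)\}$. For small $\delta>0$, the results are kernels.

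Fix $x_M$ and set all other coordinates equal to $\tau$. Each $K_E(u)$ becomes a sum of exponentials $e^{2\pi iN\tau}$ with polynomial coefficients. By uniqueness of balanced ternary expansions, the frequency $\sum_{v\in E}N_{v,u_v}$ occurs with nonzero coefficient in $K_E(u)$ and in no other product. The products are therefore linearly independent.

### C.2 Interaction Faithfulness

Fix $v,I,J$, and put $S=\mathrm{pa}(v)$ and $d=|S|$. Choose $z\in S$ and write $\partial=\partial/\partial x_z$.

For a real function $h$ on a finite product grid $\Gamma\subset(0,1)^S$, define
$$
\|h\|_\square=\max\Big|\operatorname{avg}_\Gamma\Big(h\prod_{i\in S}f_i\Big)\Big|,
$$
where each $f_i:\Gamma\to[-1,1]$ is free of coordinate $i$. This is a version of the discrepancy used by Babai et al. (1992).

**A bound for separable functions.** Let $G$ be $S$-separable. We claim that there is a constant $C_G$ such that
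$$
|\operatorname{avg}_\Gamma(h\,\partial^jG)|\le C_G\|h\|_\square \tag{12}
$$
for all $j\le r$, all $\Gamma$ and $h$, and all values of $x_{V\setminus S}$.

Let $\mathcal B$ consist of the sums $\sum_m\prod_{i\in S}f_{m,i}$, where $f_{m,i}$ is a continuous complex function free of $x_i$ and $\sum_m\prod_i\|f_{m,i}\|_\infty<\infty$. Use the infimum of the latter sums as the norm. Then $\mathcal B$ is a commutative Banach algebra, of the type studied by Varopoulos (1967).

A character of $\mathcal B$ restricts to a point evaluation on the continuous functions free of $x_i$, for each $i$. These points agree in their shared coordinates, so the character is itself a point evaluation. By Gelfand's theorem, a member of $\mathcal B$ that vanishes nowhere is invertible in $\mathcal B$.

Write $G=p/q$ as in Definition 2. Then $\partial^jG$ is a member of $\mathcal B$ divided by $q^{j+1}$, so it belongs to $\mathcal B$. Splitting the factors into real and imaginary parts proves (12).

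**A countable family of open dense sets.** Fix a rational open box in $(0,1)^S$, a state $b$, and a rational $\eta>0$. Let $\varphi(x_v)$ be a monomial in $x_v$ minus its mean. Consider the kernels for which there are a grid $\Gamma$ in the box and a function $\mu$ on $\Gamma$ such that $\|\mu\|_\square<\eta$ and
$$
\sup_{x_{V\setminus S}}\Big\|\mu\,\partial^jK_J(u)-\mathbf 1\{j=r,\ u_v=b\}\,\varphi\,K_{J\setminus\{v\}}(u)\Big\|_\square<\eta \tag{13}
$$
for all $u$ and all $j\le r$. This set of kernels is open.

To show that it is dense, start from polynomial kernels $K^0$ and fix a small $\delta>0$. Take a grid in the box with $m$ points in each direction, and put independent uniform signs $\sigma$ on it. The maximum defining $\|\cdot\|_\square$ is attained at sign-valued $f_i$. For any monomial $x_S^\alpha$ and any $\kappa>0$, Hoeffding's inequality therefore gives
$$
\Pr\{\|\sigma x_S^\alpha\|_\square>\kappa\}\le2^{dm^{d-1}+1}e^{-\kappa^2m^d/2},
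$$
which tends to zero as $m\to\infty$. The functions $\partial^jK^0_J(u)$ involve finitely many such monomials, with bounded coefficients. For large $m$ we can thus fix $\sigma$ so that $\mu=\sigma/\delta$ satisfies
$$
\|\mu\|_\square<\eta,\qquad \sup_{x_{V\setminus S}}\|\mu\,\partial^jK^0_J(u)\|_\square<\eta\quad\text{for all }u\text{ and }j\le r.
$$

Fix a smooth compactly supported function $\chi$ on $\mathbb R^S$ that equals $x_z^r/r!$ near the origin. Add to $K^0_{v,b}$ the function
$$
\delta\,\varphi(x_v)\sum_{\gamma\in\Gamma}\sigma(\gamma)\,\lambda^r\chi\{(x_S-\gamma)/\lambda\},
$$
where $0<\lambda\le1$ is small enough that the supports are disjoint. This perturbation integrates to zero over $x_v$. Its $C^r$ norm is at most $\delta$ times a constant that does not depend on the grid. At the grid points, Leibniz's rule gives
$$
\partial^jK_J(u)=\partial^jK^0_J(u)+\mathbf 1\{j=r,\ u_v=b\}\,\delta\sigma\varphi\,K_{J\setminus\{v\}}(u).
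$$
Multiplying by $\mu$ proves (13). Since $\delta$ can be arbitrarily small, the set is dense.

**Conclusion.** Take kernels that belong to all these open dense sets. Let the $G_u$ and
$$
\Phi=\int\sum_uG_uK_J(u)\,dx_I
$$
be $S$-separable. Apply $\partial^r$ to this identity, multiply by $\mu$ and average over $\Gamma$. By (12), the left side is $O(\eta)$. By Leibniz's rule, (12) and (13), the right side is
$$
\operatorname{avg}_\Gamma\int\varphi\,H_b\,dx_v+O(\eta).
$$
The implied constants depend only on $r$, $\Phi$ and the $G_u$.

Let $\eta\to0$ and shrink the box to any point. By continuity, $\int\varphi H_b\,dx_v=0$ everywhere. This holds for every centered monomial $\varphi$, so $H_b$ is free of $x_v$. ∎

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

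Allman, E. S., Rhodes, J. A., Stanghellini, E. and Valtorta, M. (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference* 3.

Anandkumar, A., Hsu, D., Huang, F. and Kakade, S. (2012). Learning mixtures of tree graphical models. *Advances in Neural Information Processing Systems*.

Babai, L., Nisan, N. and Szegedy, M. (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences* 45.

Entner, D., Hoyer, P. and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.

Gordon, S., Mazaheri, B., Rabani, Y. and Schulman, L. (2023). Causal inference despite limited global confounding via mixture models. *CLeaR*. arXiv:2112.11602.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

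Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2021). Learning latent causal graphs via mixture oracles. arXiv:2106.15563.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications* 18.

Kummerfeld, E., Lim, J. and Shi, X. (2022). Data-driven Automated Negative Control Estimation (DANCE): search for, validation of, and causal inference with negative controls. arXiv:2210.00528.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Lipsitch, M., Tchetgen Tchetgen, E. and Cohen, T. (2010). Negative controls: a tool for detecting confounding and bias in observational studies. *Epidemiology* 21.

Mani, S., Spirtes, P. and Cooper, G. F. (2006). A theoretical study of Y structures for causal discovery. *UAI*.

Mazaheri, B., Gordon, S., Rabani, Y. and Schulman, L. (2023). Causal discovery under latent class confounding. arXiv preprint.

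Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Shpitser, I., Wood-Doughty, Z. and Tchetgen Tchetgen, E. (2023). The proximal ID algorithm. *Journal of Machine Learning Research* 24.

Spiller, W., Slichter, D., Bowden, J. and Davey Smith, G. (2019). Detecting and correcting for bias in Mendelian randomization analyses using gene-by-environment interactions. *International Journal of Epidemiology* 48.

Tchetgen Tchetgen, E., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statistical Science* 36.

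Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.

Varopoulos, N. T. (1967). Tensor algebras and harmonic analysis. *Acta Mathematica* 119.

Xie, F., Chen, Z., Luo, S., Miao, W., Cai, R. and Geng, Z. (2024). Automating the selection of proxy variables of unmeasured confounders. *ICML*. arXiv:2405.16130.
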